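\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\fs}{2^{<\omega}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark:} }

\title{An axiomatic characterization of prefix-free Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Taveneaux~\cite{Tav11} proved that five classical properties of prefix-free complexity $\K$ also hold for $\K+\alpha^*$, where $\alpha^*$ is an unbounded function of extremely slow growth, and he asked for natural axioms that determine $\K$. We prove a converse of his theorem: every function with these five properties equals $\K+\beta+O(\log\beta)$, where $\beta$ is non-decreasing, upper semicomputable, stable under partial computable maps, and $O(\alpha^*)$. The order of the error term is optimal. We deduce that four of the five properties, together with one direction of the Levin--Schnorr theorem, determine $\K$ up to an additive constant. Finally, we strengthen the negative result: the five properties remain insufficient when symmetry of information with constant precision is added.
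\end{abstract}

\section{Introduction}

Kolmogorov complexity is defined by means of an optimal machine, but most arguments use it only through a short list of inequalities. One may therefore ask whether such a list determines it. For plain complexity $\C$, Shen~\cite{She82} found four properties that do so up to an additive constant: semicomputability, stability under partial computable maps, an upper bound and a counting bound.

Taveneaux~\cite{Tav11} studied the same question for prefix-free complexity $\K$. He took the prefix-free forms of Shen's four properties and added the convergence of $\sum_x2^{-\K(x)}$. His Theorem~3 shows that all five hold for $\K+\alpha^*$, where the unbounded function $\alpha^*$ is obtained by iterating Solovay's function $\alpha$. He observed that adding subadditivity does not help, and he left open the problem of finding natural axioms for $\K$. We know of no later solution. Characterizations with logarithmic precision, such as the recent one in~\cite{Dou26}, cannot distinguish $\K$ from $\C$.

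In Section~\ref{sec:structure} we show that \emph{every} function with Taveneaux's five properties is of the kind he constructed, up to an error logarithmic in its distance from $\K$ (Theorem~\ref{thm:structure}). This distance is either bounded or tends to infinity, and it is always $O(\alpha^*)$. So his example is extremal up to a constant factor.

In Section~\ref{sec:char} we use this to solve his problem. The convergence axiom is redundant, and it suffices to replace it by the requirement that incompressible sequences be Martin-L\"of random (Theorem~\ref{thm:char}).

Another natural candidate for the missing axiom is symmetry of information. In Section~\ref{sec:sym} we show that it is not sufficient, even in conditional form and with constant precision (Theorem~\ref{thm:sym}). This needs a new example, since $\K+\alpha^*$ violates that law. The new example also shows that the error term of Theorem~\ref{thm:structure} is optimal. Once the randomness axiom is added, the conditional axioms determine $\K(x|z)$ (Theorem~\ref{thm:cond}).

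Two ideas in the proofs come from earlier work. The waiting procedure in Section~\ref{sec:structure} is modelled on the argument of Ku\v{c}era and Slaman~\cite{KS01} for random left-c.e.\ reals, which also underlies the theory of Solovay functions~\cite{BD09,HKM09,BDNM15}. The fixed-point step in Theorem~\ref{thm:cond} is adapted from Bauwens and Shen~\cite[Proposition~2]{BS13}.

\medskip

We identify strings with natural numbers by the length-lexicographic order, so that $0$ is the empty string and $x<2^{|x|+1}$. Tuples are coded with Cantor's pairing function, which satisfies $\langle x,y\rangle\ge\max(x,y)$. Logarithms are binary, $O(\log m)$ abbreviates $O(\log(m+2))$, and $m^+=\max(m,0)$. Implicit constants may depend on the functions under discussion, but never on their arguments.

We fix an optimal conditional machine $\U(p,z)$, prefix-free in $p$ for each $z$, and write $\K(x|z)$ for its complexity. We put $\U(p)=\U(p,0)$ and $\K(x)=\K(x|0)$. Let $p_0,p_1,\dots$ be a computable enumeration, without repetition, of the strings $p$ on which $\U(p)$ halts. As in~\cite{Tav11},
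$$\alpha(x)=\min\{\K(i)\mid i>x\},\qquad \alpha^*(x)=\min\{k\mid\alpha^{(k)}(x)\le n_\alpha\},$$
where $n_\alpha=\max\{n\mid\alpha(n)\ge n\}$ and $\alpha^{(k)}$ is the $k$-th iterate.

We use elementary estimates such as $\K(x,\K(x))=\K(x)+O(1)$ without comment. We also use three standard theorems (see~\cite{DH10}).
\begin{itemize}
\item[\textbullet] \emph{Coding theorem.} If $\mu\ge0$ is lower semicomputable and has finite sum, then $\K(x)\le-\log\mu(x)+O(1)$. The same holds with a condition $z$ if the sums are bounded uniformly in $z$.
\item[\textbullet] \emph{Symmetry of information}~\cite{Gac74,Cha75}. We have
$$\K(x,y|z)=\K(x|z)+\K(y\,|\,x,\K(x|z),z)+O(1).$$
\item[\textbullet] \emph{Levin--Schnorr theorem.} A sequence $X$ is Martin-L\"of random if and only if $\K(X\uh n)\ge n-O(1)$.
\end{itemize}

\section{Functions satisfying the classical axioms}\label{sec:structure}

\begin{definition}\label{def:adm}
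A function $\A:\fs\to\N$ is \emph{admissible} if it satisfies the following hypotheses.
\begin{enumerate}
\item Semicomputability: $\A$ is upper semicomputable.
\item Stability: for each partial computable $f$ there is $c_f$ with $\A(f(x))\le\A(x)+c_f$ on the domain of $f$.
\item Explicit description: $\A(x)\le|x|+\A(|x|)+O(1)$.
\item Counting: $|\{x\in\{0,1\}^n\mid\A(x)\le n+\A(n)-b\}|=O(2^{n-b})$.
\end{enumerate}
A function $\beta:\N\to\N$ is \emph{slow} if it is non-decreasing and satisfies hypotheses 1 and~2.
\end{definition}

Taveneaux's five properties are these four\footnote{In the statement of his Theorem 3, the counting bound has $|n|$ in place of $n$. We follow the formula for $\K$ displayed just before that statement.} and $\sum_x2^{-\A(x)}<\infty$. Lemma~\ref{lem:kraft} will show that the fifth follows from the others.

\begin{theorem}\label{thm:structure}
For every admissible $\A$ there are a slow function $\beta$ and a constant $c$ such that
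$$\A(x)=\K(x)+\beta(x)+O(\log\beta(x))\qquad\text{and}\qquad\beta(x)\le c\,\alpha^*(x)+c.$$
In particular, $\A-\K$ is either bounded or tends to $+\infty$. Conversely, $\K+\beta$ is admissible for every slow $\beta$.
\end{theorem}

The last assertion is Taveneaux's argument. The function $\K$ is admissible, and a slow $\beta$ satisfies $\beta(|x|)\le\beta(x)+O(1)$ and $\beta(x)\le\beta(2^{|x|+1})\le\beta(|x|)+O(1)$. Hence adding $\beta$ preserves all four hypotheses.

The rest of this section proves the first assertion. Think of $2^{-\A(y)}$ as a weight carried by $y$. We show that the hypotheses allow weight to be split and pooled effectively, at the loss of a constant factor. We then try to pay for each program $p_i$ with weight $2^{-d-|p_i|}$ taken from fresh strings. While this succeeds, it bounds $\A-\K$ from above by about $d$. If it fails, the remaining strings carry so little weight that $\A-\K$ is at least about $d$ on all of them.

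\subsection{Levels}

We first describe $\alpha^*$ in terms of a busy beaver function. Put
$$B(n)=\max\bigl(\{n+1\}\cup\{x\mid\alpha(x)\le n\}\bigr).$$
Here $\alpha(x)\le n$ means that some program of length at most $n$ outputs a number greater than $x$. So $B$ is non-decreasing and lower semicomputable, $B(n)$ can be computed from $n$ and the list of halting programs of length at most $n$, and $\K(B(n))\le n+O(1)$. For each partial computable $f$ and all large $n$,
\begin{equation}\label{eq:dom}
f(x,y)\le B(n)\quad\text{whenever $x,y\le n$ and $f(x,y)$ is defined,}
\end{equation}
because $\alpha(f(x,y))\le\K(f(x,y)+1)=O(\log n)$.

\begin{definition}
Let $b_k=B^{(k)}(0)$. The \emph{level of $x$ above $z$} is
$$\ell(x|z)=\min\{k\mid x\le B^{(k)}(z)\},$$
and the \emph{level} of $x$ is $\ell(x)=\ell(x|0)$.
\end{definition}

The function $\ell(x|z)$ is upper semicomputable, non-decreasing in $x$, and at most $x$. Also $\ell(b_k)=k$.

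\begin{lemma}\label{lem:level}
The following properties hold.
\begin{itemize}
\item[(i)] $(\ell(x)-\ell(z))^+\le\ell(x|z)\le(\ell(x)-\ell(z))^++1$.
\item[(ii)] $\ell(f(x,y))\le\max(\ell(x),\ell(y))+c_f$ for each partial computable $f$.
\item[(iii)] $\ell(x)=\alpha^*(x)+O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Claim (i) follows from $z\le b_{\ell(z)}\le B(z)$ and the monotonicity of $B$. Claim (ii) is \eqref{eq:dom} with $n=b_k$.

For (iii), take $k_0$ such that $b_{k_0}\ge n_\alpha$ and $\alpha(n+1)\le n$ for all $n\ge b_{k_0}$. For these $n$, the inequalities $\alpha(x)\le n$ and $x\le B(n)$ are equivalent. Hence $\alpha^{(k)}(x)\le b_{k_0}$ if and only if $x\le b_{k_0+k}$. Since $\alpha(n)<n$ for $n>n_\alpha$, replacing the threshold $n_\alpha$ by $b_{k_0}$ changes $\alpha^*$ by at most $b_{k_0}$. \qed
\end{proof}

\subsection{Moving weight}

Fix an admissible $\A$ and a computable integer approximation $\A_t(x)$ that is non-increasing in $t$ and converges to $\A(x)$. Hypothesis 3 gives $\A(x)\le2|x|+O(1)$ by induction. Hypothesis 4 is trivial for $b<0$, so for all $n$ and $k$ we have
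\begin{equation}\label{eq:count}
|\{x\in\{0,1\}^n\mid\A(x)\le k\}|=O(2^{k-\A(n)}).
\end{equation}

\begin{lemma}[Merging]\label{lem:merge}
If $\A(v,r)\le k$ for all strings $r$ of length $j$, then $\A(v)\le k-j+O(1)$.
\end{lemma}

\begin{proof}
Let $n=\langle v,j\rangle\ge j$. Consider the computable map that sends $\langle v,r\rangle$ to $r$ padded with zeros to length $\langle v,|r|\rangle$. By stability, it produces $2^j$ strings of length $n$ on which $\A\le k+O(1)$. So \eqref{eq:count} gives $\A(n)\le k-j+O(1)$. Finally, $v$ is computable from $n$. \qed
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
For each partial computable $\varphi$ there is $c$ such that
$$\A(x)\le\A(y)+\K(x|y)+c$$
whenever $\varphi(y)$ is defined and $\K(x|y)\le\varphi(y)$.
\end{lemma}

\begin{proof}
Let $n=\langle y,\varphi(y)\rangle$, so that $\A(n)\le\A(y)+O(1)$. Let $p$ be a shortest program for $x$ given $y$. Then $|p|\le n$. For every $r$ of length $n-|p|$, hypothesis 3 gives $\A(pr)\le n+\A(y)+O(1)$.

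From the string $pr$ we can compute its length $n$, then $y$, then the unique prefix $p$ on which $\U(\cdot,y)$ halts, and so $\langle x,r\rangle$. Thus $\A(x,r)\le n+\A(y)+O(1)$ for all these $r$. Now apply Lemma~\ref{lem:merge}. \qed
\end{proof}

A \emph{block} is a function $h:F\to\N$ on a finite non-empty set $F$, coded by its table, such that $h\ge\A$ on $F$. Its \emph{weight} is $W(h)=\sum_{y\in F}2^{-h(y)}$.

\begin{lemma}[Pooling]\label{lem:pool}
For each partial computable $\pi$ there is $c$ with the following property. If $h$ is a block, $\pi(y)=h$ for all $y$ in the domain of $h$, and $W(h)\ge2^{-m}$ with $m\in\N$, then $\A(h)\le m+c$.
\end{lemma}

\begin{proof}
Let $k=\max h$. There are $2^kW(h)$ pairs $(y,r)$ with $y$ in the domain of $h$ and $|r|=k-h(y)$. Put $j=\lfloor\log(2^kW(h))\rfloor$, so that $j\ge\max(0,k-m)$. Order these pairs lexicographically, and label the first $2^j$ of them with the strings $u$ of length $j$, in order.

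Suppose that $u$ labels $(y,r)$. From $y$ we can compute $h$ and $|r|$, and then $r$ determines $u$. Hence $\K(h,u\,|\,y)\le k-h(y)+c'$ for a constant $c'$. This bound is a partial computable function of $y$, so Lemma~\ref{lem:split} gives
$$\A(h,u)\le\A(y)+k-h(y)+O(1)\le k+O(1).$$
This holds for every $u$ of length $j$. By Lemma~\ref{lem:merge}, $\A(h)\le k-j+O(1)\le m+O(1)$. \qed
\end{proof}

\begin{lemma}\label{lem:kraft}
We have $\sum_x2^{-\A(x)}<\infty$, and hence $\K\le\A+O(1)$.
\end{lemma}

\begin{proof}
Suppose that the sum diverges. Then we can compute $0=t_0<t_1<\cdots$ such that the restriction $h_i$ of $\A_{t_{i+1}}$ to $[t_i,t_{i+1})$ has weight at least $1$. Lemma~\ref{lem:pool} gives $\A(h_i)=O(1)$. Since $i$ is computable from $h_i$, the function $\A$ is bounded, contrary to \eqref{eq:count}. The second claim follows from the coding theorem. \qed
\end{proof}

\subsection{Comparing $\A$ with $\K$}

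Write $\widehat x=\langle x,\K(x)\rangle$, and put
$$D(x)=\A(x)-\K(x),\qquad E(x)=\A(\widehat x)-\K(x).$$
By Lemma~\ref{lem:kraft} and stability, $-O(1)\le D(x)\le E(x)+O(1)$. The next lemma says that we can climb one level at constant cost.

\begin{lemma}\label{lem:climb}
There is $c_0\in\N$ such that for all $w$ and $j$, some $y\ge B^{(j)}(w)$ satisfies $E(y)\le E(w)+c_0j$.
\end{lemma}

\begin{proof}
By induction it suffices to treat $j=1$. Take $y=\langle w,B(w)\rangle$. Since $w$ is computable from $y$, symmetry of information gives
$$\K(\widehat y\,|\,\widehat w)=\K(y)-\K(w)+O(1)\le\K(B(w))+O(1)\le w+O(1).$$
So Lemma~\ref{lem:split} applies, and $\A(\widehat y)\le\A(\widehat w)+\K(y)-\K(w)+O(1)$. \qed
\end{proof}

We now define the procedure that pays for the programs $p_i$.

\begin{definition}
For $d\in\N$, put $t_{d,0}=d$. If $t_{d,i}$ is defined, let $t_{d,i+1}$ be the least $t>t_{d,i}$, if there is one, such that
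\begin{equation}\label{eq:marker}
\sum_{t_{d,i}\le y<t}2^{-\A_t(y)}\ \ge\ 2^{-d-|p_i|}.
\end{equation}
The numbers $t_{d,i}$ that are defined are the \emph{$d$-markers}.
\end{definition}

The map $(d,i)\mapsto t_{d,i}$ is partial computable.

\begin{lemma}\label{lem:marker}
There are constants $c_1,c_2\in\N$ such that, for all $d$, $x$ and $y$:
\begin{itemize}
\item[(i)] if no $d$-marker exceeds $y$, then $D(y)\ge d-2\log(d+1)-c_1$;
\item[(ii)] if some $d$-marker has level at least $\ell(x)+c_2$, then $E(x)\le d+O(\log d)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $t_{d,i}$ is defined. For $t>t_{d,i}$, consider the function equal to $2^{-\A_t}$ on $[t_{d,i},t)$ and to $0$ elsewhere. These functions are pointwise non-decreasing in $t$. Let $\mu_{d,i}$ be their supremum over those $t$ for which \eqref{eq:marker} fails. Put $\mu_{d,i}=0$ if there is no such $t$ or if $t_{d,i}$ is undefined.

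The functions $\mu_{d,i}$ are uniformly lower semicomputable, and $\sum_y\mu_{d,i}(y)\le2^{-d-|p_i|}$. Since $\sum_i2^{-|p_i|}\le1$, the lower semicomputable function
$$\mu=\sum_{d,i}\frac{2^d}{(d+1)^2}\,\mu_{d,i}$$
has finite sum.

If no $d$-marker exceeds $y$, there is a last $d$-marker $t_{d,i}\le y$. For this $i$, inequality \eqref{eq:marker} fails for every $t$, so $\mu_{d,i}(y)=2^{-\A(y)}$. The coding theorem gives $\K(y)\le\A(y)-d+2\log(d+1)+O(1)$.

(ii) If $x<d$, then $E(x)\le\A(\widehat x)\le2|\widehat x|+O(1)=O(\log d)$. So assume $d\le x$, and let $p_i$ be a shortest program for $x$. As a number, $p_i$ is bounded by a computable function of $x$, and $i$ is a partial computable function of $p_i$. By Lemma~\ref{lem:level}(ii), $\ell(i)\le\ell(x)+O(1)$. By the same lemma, every marker $t_{d,m}$ with $m\le i$ has level at most $\ell(x)+O(1)$. Choose $c_2$ larger than this last constant. The assumption then implies that $t_{d,i+1}$ is defined.

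For $y\ge d$ we have $\K(y,d\,|\,y)\le2|d|+O(1)\le2|y|+O(1)$. By Lemma~\ref{lem:split} there is a constant $c\in\N$ such that $\A(y,d)\le\A(y)+2|d|+c$ whenever $y\ge d$. All $d$-markers are at least $d$, so
$$h(\langle y,d\rangle)=\A_{t_{d,i+1}}(y)+2|d|+c\qquad(t_{d,i}\le y<t_{d,i+1})$$
defines a block. By \eqref{eq:marker}, its weight is at least $2^{-|p_i|-d-2|d|-c}$.

A single algorithm recovers $i$ and $h$ from any $\langle y,d\rangle$ in the domain of $h$: it computes $d$-markers until one exceeds $y$. So Lemma~\ref{lem:pool} gives $\A(h)\le|p_i|+d+O(\log d)$. From $h$ we can compute $i$, and hence $\langle\U(p_i),|p_i|\rangle=\widehat x$. The claim follows by stability. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:structure}]
Define
$$\beta(x)=\min\{d+c_0\,\ell(x|t)\mid d\in\N\text{ and $t$ is a $d$-marker}\}.$$
This function is upper semicomputable and non-decreasing. For partial computable $f$, Lemma~\ref{lem:level} gives $\ell(f(x)|t)\le\ell(x|t)+O(1)$ uniformly in $t$. Thus $\beta$ is slow. Since $0$ is a $0$-marker, $\beta(x)\le c_0\ell(x)\le c_0\alpha^*(x)+O(1)$.

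Lemma~\ref{lem:marker}(i) has the following consequence.
\begin{itemize}
\item[$(*)$] For every $m\in\N$ there is $d\le m+O(\log m)$ such that every $y$ with $D(y)\le m$ is smaller than some $d$-marker.
\end{itemize}
Apply this with $y=x$ and $m=D(x)^+$. A marker $t>x$ has $\ell(x|t)=0$, and $D(x)^+=D(x)+O(1)$. Therefore
\begin{equation}\label{eq:lower}
\beta(x)\le D(x)+O(\log D(x)^+).
\end{equation}

For the other direction, write $\beta(x)=d+c_0j$, where $t$ is a $d$-marker and $j=\ell(x|t)$. Let $w=b_k$ with $k=(\ell(t)-c_2)^+$. Either $w=0$ or Lemma~\ref{lem:marker}(ii) applies to $w$. In both cases $E(w)\le d+O(\log d)$. Lemma~\ref{lem:climb}, with $j+2c_2$ steps, gives $y$ such that
$$\ell(y)\ge\ell(t)+j+c_2\ge\ell(x)+c_2$$
and
$$D(y)\le d+c_0j+O(\log d)\le\beta(x)+O(\log\beta(x)).$$
By $(*)$, for some $d'\le\beta(x)+O(\log\beta(x))$ there is a $d'$-marker above $y$. Its level is at least $\ell(x)+c_2$. So Lemma~\ref{lem:marker}(ii) now applies to $x$, and
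\begin{equation}\label{eq:upper}
D(x)\le E(x)+O(1)\le\beta(x)+O(\log\beta(x)).
\end{equation}
By \eqref{eq:upper}, the error in \eqref{eq:lower} is also $O(\log\beta(x))$. \qed
\end{proof}

\section{A characterization of prefix complexity}\label{sec:char}

By Theorem~\ref{thm:structure}, an additional axiom only has to exclude the case in which $\A-\K$ tends to infinity. The principle that incompressible sequences are random does this.

\begin{theorem}\label{thm:char}
A function $\A:\fs\to\N$ satisfies $\A=\K+O(1)$ if it satisfies hypotheses 1--4 of Definition~\ref{def:adm} and the following one.
\begin{enumerate}
\setcounter{enumi}{4}
\item Randomness: every sequence $X$ with $\A(X\uh n)\ge n-O(1)$ is Martin-L\"of random.
\end{enumerate}
More precisely, the following are equivalent for an admissible $\A$:
\begin{itemize}
\item[(a)] $\A=\K+O(1)$;
\item[(b)] $\A$ satisfies hypothesis 5;
\item[(c)] $\Omega_\A=\sum_x2^{-\A(x)}$ is a Martin-L\"of random real;
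\item[(d)] for some $c$, there are infinitely many $x$ with $\A(x)\le\K(x)+c$.
\end{itemize}
\end{theorem}

\rem Taveneaux noted that $\K$ can be characterized by an axiom that quantifies over prefix-free machines, and he rejected this as too close to the definition. Hypotheses 1--5 mention neither such machines nor Kraft's inequality. Martin-L\"of randomness is meant in its original sense, defined by effective null sets.

\begin{proof}
The Levin--Schnorr theorem gives (a)$\Rightarrow$(b), and Theorem~\ref{thm:structure} gives (d)$\Rightarrow$(a).

For (b)$\Rightarrow$(c) we follow Chaitin's argument for $\Omega$~\cite{Cha75}. By Lemma~\ref{lem:kraft}, $\Omega_\A$ is finite. Let $X$ be the binary expansion of its fractional part. From $X\uh n$ we compute a rational $q$ with $q\le\Omega_\A\le q+2^{-n}$, and then an integer $s$ with
$$\sum_{x<s}2^{-\A_s(x)}>q-2^{-n}.$$
It follows that $2^{-\A(s)}<2^{1-n}$, that is, $\A(s)\ge n$. By stability, $\A(X\uh n)\ge n-O(1)$. So $X$ is random by (b).

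For (c)$\Rightarrow$(d) we use the following theorem: if $g:\N\to\N$ is upper semicomputable and $\sum_x2^{-g(x)}$ is finite, then this sum is Martin-L\"of random if and only if $\liminf_x(g(x)-\K(x))<\infty$. It is due to Bienvenu and Downey~\cite{BD09} for computable $g$, and to H\"olzl, Kr\"aling and Merkle~\cite{HKM09} in general; see~\cite[Theorem~2.2]{BDNM15}. \qed
\end{proof}

The main new implication is (d)$\Rightarrow$(a). It is false for general upper semicomputable upper bounds of $\K$, since Solovay constructed a computable upper bound that satisfies (d); see~\cite[Theorem~2.1]{BDNM15}.

\subsection{Removing hypotheses}

None of the hypotheses 1, 2, 4 and 5 can be removed. Each function below has unbounded distance from $\K$.

\begin{itemize}
\item[\textbullet] The relativized complexity $\K^{\emptyset'}$ satisfies all hypotheses except 1.

\item[\textbullet] Let $\gamma(x)$ be the distance from $\log^*|x|$ to the nearest perfect square. This function is computable and unbounded, and $\gamma(x)=\gamma(|x|)+O(1)$. So $\K+\gamma$ satisfies 1, 3 and 4. It agrees with $\K$ on all strings whose lengths lie in a certain infinite computable set. A sequence with $\K(X\uh n)\ge n-O(1)$ along such a set of lengths is Martin-L\"of random~\cite{NST05}. Hence $\K+\gamma$ satisfies all hypotheses except 2.

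\item[\textbullet] The zero function satisfies all hypotheses except 4 (hypothesis 5 holds vacuously).

\item[\textbullet] The function $\K+\alpha^*$ satisfies all hypotheses except 5.
\end{itemize}

We have not determined whether hypothesis 3 can be removed.

\section{Conditional complexity and symmetry of information}\label{sec:sym}

It is shown in~\cite{Tav11} that the inequality $\K(x,y)\le\K(x)+\K(y|x)+O(1)$ does not help to characterize $\K$. We now consider the exact form of that law.

\begin{definition}
A function $\A(x|z)$ from $\fs\times\fs$ to $\N$ is \emph{symmetric} if it satisfies the following hypotheses.
\begin{itemize}
\item[S1.] $\A(x|z)$ is upper semicomputable in $(x,z)$.
\item[S2.] For all partial computable $f,g$ there is $c$ such that $\A(f(x,z)\,|\,z)\le\A(x\,|\,g(z))+c$ whenever both sides are defined.
\item[S3.] $\A(x|n)\le n+O(1)$ for all $x$ of length $n$.
\item[S4.] $\sum_x2^{-\A(x|z)}=O(1)$.
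\item[S5.] $\A(x,y|z)=\A(x|z)+\A(y\,|\,x,\A(x|z),z)+O(1)$.
\end{itemize}
Its \emph{unconditional part} is $\A(x)=\A(x|0)$.
\end{definition}

The function $\K(x|z)$ is symmetric. Hypotheses S2 and S5 imply
\begin{equation}\label{eq:subadd}
\A(x,y|z)\le\A(x|z)+\A(y|x,z)+O(1).
\end{equation}
The unconditional part of a symmetric function is admissible. Hypotheses 1 and 2 are immediate. For $x$ of length $n$ we have
$$\A(x)=\A(n,x)+O(1)=\A(n)+\A(x\,|\,n,\A(n),0)+O(1).$$
The conditional term is at most $n+O(1)$ by S2 and S3, which gives hypothesis~3. By S4, it is at most $m$ for only $O(2^m)$ strings $x$, which gives hypothesis~4. So the next theorem strengthens Theorem~3 of~\cite{Tav11}.

\begin{theorem}\label{thm:sym}
There is a symmetric function $\A_\circ$ whose unconditional part satisfies
$$\A_\circ(x)=\K(x,\alpha^*(x))+\alpha^*(x)+O(1).$$
In particular, $\A_\circ(x)-\K(x)=\alpha^*(x)+O(\log\alpha^*(x))$ tends to infinity.
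\end{theorem}

\begin{proof}
Define
$$\A_\circ(x|z)=\min\{\K(x,k|z)+k\mid k\ge\ell(x|z)\}.$$
Let $l=\ell(x|z)$. Suppose that $k\ge l$ and $\K(x,k|z)+k\le\A_\circ(x|z)$. Then
$$k-l\le\K(x,l|z)-\K(x,k|z)\le O(\log(k-l)),$$
so $k=l+O(1)$. It follows that
\begin{equation}\label{eq:closed}
\A_\circ(x|z)=\K(x,l|z)+l+O(1).
\end{equation}
With Lemma~\ref{lem:level}(iii), this gives the stated formula.

Such a $k$ can be found from $x$, $z$ and $\A_\circ(x|z)$, because the two conditions on $k$ are computably enumerable. Together with \eqref{eq:closed}, this shows that each of the tuples
\begin{equation}\label{eq:tuples}
\langle x,\A_\circ(x|z),z\rangle\qquad\text{and}\qquad\langle x,l,\K(x,l|z),z\rangle
\end{equation}
can be computed from the other with $O(1)$ bits of advice.

Hypothesis S1 is clear, and S4 follows from $\A_\circ\ge\K-O(1)$. By Lemma~\ref{lem:level}, $\ell(x|n)=O(1)$ when $|x|=n$, which gives S3. The same lemma gives
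$$\ell(f(x,z)\,|\,z)\le(\ell(x)-\ell(z))^++O(1)\le\ell(x\,|\,g(z))+c$$
for a constant $c$. Taking $k=\ell(x\,|\,g(z))+c$ in the definition of $\A_\circ(f(x,z)\,|\,z)$ and using \eqref{eq:closed}, we obtain S2.

It remains to prove S5. Put $v=\langle x,y\rangle$, $z'=\langle x,\A_\circ(x|z),z\rangle$, and
$$l=\ell(x|z),\qquad l'=\ell(y|z'),\qquad L=\ell(v|z).$$
The value $\A_\circ(x|z)\le\K(x,x|z)+x$ is bounded by a computable function of $x$. So Lemma~\ref{lem:level} gives $\ell(z')=\max(\ell(x),\ell(z))+O(1)$. Likewise $\ell(v)=\max(\ell(x),\ell(y))+O(1)$. Lemma~\ref{lem:level}(i) and the identity
$$(\max(a,b)-c)^+=(a-c)^++(b-\max(a,c))^+$$
now yield
\begin{equation}\label{eq:add}
L=l+l'+O(1).
\end{equation}

We claim that $l$ can be computed from $v$, $z$ and $L$ with one bit of advice. First, $B(n)$ can be computed from $n$ and any $s\ge B(B(n))$. Indeed, for large $n$, \eqref{eq:dom} shows that each program of length at most $n$ is at most $B(n)$ as a number. By \eqref{eq:dom} again, it halts within $B(B(n))$ steps if it halts at all. The finitely many remaining values of $B$ can be built into the algorithm.

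The claim is trivial for $L\le1$, since $l\le L$. Otherwise $v>B^{(L-1)}(z)$. Taking $s=v$, we can therefore compute $B^{(j)}(z)$ for all $j\le L-2$. If $x$ is at most one of these numbers, we have found $l$. If not, then $l\in\{L-1,L\}$. This proves the claim.

By the claim and \eqref{eq:add}, given $z$, each of $\langle v,L\rangle$ and $\langle x,l,y,l'\rangle$ can be computed from the other with $O(1)$ bits. Using symmetry of information for $\K$, and then \eqref{eq:tuples}, we get
\begin{align*}
\K(v,L|z)&=\K(x,l|z)+\K(y,l'\,|\,x,l,\K(x,l|z),z)+O(1)\\
&=\K(x,l|z)+\K(y,l'|z')+O(1).
\end{align*}
Adding \eqref{eq:add} and applying \eqref{eq:closed} three times gives S5. \qed
\end{proof}

\subsection{The error term of Theorem~\ref{thm:structure}}

The same example shows that $O(\log\beta)$ cannot be replaced by $o(\log\beta)+O(1)$ in Theorem~\ref{thm:structure}.

\begin{proposition}\label{prop:sharp}
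For every non-decreasing $\beta:\N\to\N$ there are infinitely many $x$ with
$$|\A_\circ(x)-\K(x)-\beta(x)|\ge\tfrac12\log\alpha^*(x)-O(1).$$
\end{proposition}

\begin{proof}
Let $\Omega_i=\sum_{j\le i}2^{-|p_j|}$, with $\Omega_{-1}=0$, and let $\Omega=\lim_i\Omega_i$. This real is Martin-L\"of random~\cite{Cha75}. We use the ample excess lemma of Miller and Yu~\cite{MY08}: every Martin-L\"of random $X$ satisfies $\sum_n2^{n-\K(X\uh n)}<\infty$.

For large $k$, put $n=b_k$ and consider the finite set
$$I_k=\{i\mid\Omega_i>\Omega-2^{1-n}\text{ and }\Omega_{i-1}<\Omega-2^{-n}\}.$$
The intervals $[\Omega_{i-1},\Omega_i]$ with $i\in I_k$ cover $(\Omega-2^{1-n},\Omega-2^{-n})$. Since $\K(i)\le|p_i|+O(1)$, we obtain
\begin{equation}\label{eq:mass}
\sum_{i\in I_k}2^{-\K(i)}\ge2^{-n-O(1)}.
\end{equation}

Let $i\in I_k$. The list $p_0,\dots,p_i$ contains all halting programs of length less than $n$. There are at least $2^{n/2-O(1)}$ of these, so $i\ge n$. On the other hand, $i$ is at most the first $j$ with $\Omega_j\ge2^{-n}\lfloor2^n\Omega\rfloor$, and this $j$ is a partial computable function of $\Omega\uh n$. By Lemma~\ref{lem:level}, $\ell(i)=k+O(1)$.

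From $\langle i,k\rangle$ we can compute $b_1,\dots,b_k=n$ in turn, using the list $p_0,\dots,p_i$, because $b_{k-1}<n$. Then $\Omega_i$ leaves at most three possibilities for $\Omega\uh n$. So there are three fixed partial computable maps, one of which sends $\langle i,k\rangle$ to $\Omega\uh n$. The coding theorem, applied to the sum of the images of $2^{-\K}$ under these maps, gives
\begin{equation}\label{eq:push}
\sum_{i\in I_k}2^{-\K(i,k)}=O(2^{-\K(\Omega\uh n)}).
\end{equation}

Let $e_k=\max_{i\in I_k}(\K(i,k)-\K(i))$. By \eqref{eq:mass} and \eqref{eq:push}, $2^{-e_k}=O(2^{n-\K(\Omega\uh n)})$. Thus $\sum_k2^{-e_k}$ converges. So for infinitely many $k$ there is $i$ with
\begin{equation}\label{eq:info}
\ell(i)=k+O(1)\qquad\text{and}\qquad\K(i,k)\ge\K(i)+\log k.
\end{equation}

For such $i$, formula \eqref{eq:closed} gives $\A_\circ(i)-\K(i)\ge k+\log k-O(1)$. The number $y=\langle i,k\rangle\ge i$ also has level $k+O(1)$, but it determines $k$, so $\A_\circ(y)-\K(y)=k+O(1)$. Since $\beta(i)\le\beta(y)$, one of $i$ and $y$ satisfies the required inequality. \qed
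\end{proof}

\rem Taveneaux's function $\A=\K+\alpha^*$ is not the unconditional part of any symmetric function. Otherwise S2 and S5 would give $\A(u)\le\A(x)+O(1)$ for $u=\langle x,\A(x)\rangle$, and hence $\K(u)=\K(x)+O(1)$. A shortest program for $u$ would then determine $x$, $\A(x)$ and, up to $O(1)$, the value $\K(x)$. This would give $\K(x,\alpha^*(x))\le\K(x)+O(1)$, contrary to \eqref{eq:info}.

\subsection{Characterizing conditional prefix complexity}

For symmetric functions, the unconditional randomness axiom determines all the conditional values as well.

\begin{theorem}\label{thm:cond}
If $\A$ is symmetric and its unconditional part satisfies hypothesis~5, then $\A(x|z)=\K(x|z)+O(1)$.
\end{theorem}

\begin{proof}
By S1, S4 and the coding theorem, $\K(x|z)\le\A(x|z)+O(1)$. By Theorem~\ref{thm:char}, $\A(x)=\K(x)+O(1)$.

We first show that, for each total computable $\varphi$,
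\begin{equation}\label{eq:local}
\A(x|z)\le\K(x|z)+O(1)\quad\text{whenever }\K(x|z)\le\varphi(z).
\end{equation}
Let $n=\varphi(z)$, and let $p$ be a shortest program for $x$ given $z$. For each $r$ of length $n-|p|$, S2 and S3 give $\A(x,r|z)\le\A(pr|n)+O(1)\le n+O(1)$. By S5,
$$\A(r\,|\,x,\A(x|z),z)\le n-\A(x|z)+O(1).$$
There are $2^{n-|p|}$ such strings $r$, so S4 implies \eqref{eq:local}.

Next we extend $z$ to a string that contains its own complexities. The map
$$(i,j)\mapsto\bigl(\K(z,i,j),\ \K(z,i,j\,|\,z)\bigr)$$
sends points of $\N^2$ at distance $m$ in the maximum norm to points at distance $O(\log m)$, uniformly in $z$. Along an orbit, the distance between consecutive points therefore decreases strictly until it is below an absolute constant. So there is $w=\langle z,i,j\rangle$ with
$$\K(w)=i+O(1)\qquad\text{and}\qquad\K(w|z)=j+O(1).$$

We have $\max(i,j)\le2|z|+O(\log\max(i,j))$, so $j=O(|z|+1)$. Hence \eqref{eq:local} gives $\A(w|z)\le\K(w|z)+O(1)$. Also $\A(w)=i+O(1)$, so \eqref{eq:local} gives $\A(\A(w)\,|\,w)=O(1)$. Using \eqref{eq:subadd}, S2 and S5, we obtain for every $x$
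\begin{align*}
\A(x|w)&\le\A(x\,|\,w,\A(w),0)+O(1)=\A(w,x)-\A(w)+O(1)\\
&=\K(w,x)-\K(w)+O(1)\le\K(x|w)+O(1).
\end{align*}
Therefore
\begin{align*}
\A(x,w|z)&\le\A(w|z)+\A(x|w)+O(1)\\
&\le\K(w|z)+\K(x|w)+O(1)=\K(x,w|z)+O(1).
\end{align*}
The last equality is symmetry of information, since $w$ determines $z$ and, up to $O(1)$, the value $\K(w|z)$.

Finally, put $a=\A(x|z)$. By S5 and the inequality just proved,
$$a+\K(w|x,a,z)\le\A(x,w|z)+O(1)\le\K(x,a|z)+\K(w|x,a,z)+O(1).$$
Thus $a\le\K(x,a|z)+O(1)\le\K(x|z)+O(\log|a-\K(x|z)|)$. This forces $a\le\K(x|z)+O(1)$. \qed
\end{proof}

Hypothesis 5 is the only axiom above that refers to infinite sequences. Theorem~\ref{thm:sym} shows that symmetry of information cannot replace it. By Theorem~\ref{thm:structure}, it can be replaced by any property of $\K$ that fails for all admissible $\A$ with $\A-\K\to\infty$. It would be interesting to find such a property among the simple inequalities on finite strings.

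\end{document}
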